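# How Many Multiplications Does a Complete Tensor Product Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Heyraud, Weller-Davies and Tilly showed that one Vector Signal Tensor Product is *complete*: it activates every Clebsch-Gordan path. It takes three real multiplications per sample point, whereas the Gaunt product, which misses the antisymmetric paths, takes one. We study how much of this factor can be removed. For equivariant integral formulas in which antipodal points may share work, the optimum is exactly $5/2$. General bilinear algorithms can do much better. Using harmonics of imaginary spin weight, we construct a real, exactly equivariant, complete product that needs $1+O(K/L)$ multiplications per output coefficient for input band limits $K\le L$. No bilinear algorithm for the Vector Signal Tensor Product achieves this. Conversely, every complete product needs $1+\Omega(K^2/L^2)$. The antisymmetric paths are therefore asymptotically free if and only if $K/L\to0$. With the output truncated at degree $L$, the optimal total count is $(L+1)^2+\Theta(KL)$.

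## 1 Introduction

Bilinear layers in $\mathrm{SO}(3)$-equivariant networks are weighted sums of Clebsch-Gordan couplings. The Gaunt Tensor Product (GTP) [2, 3] evaluates one such sum quickly, by sampling two signals on the sphere and multiplying the samples. Its number of multiplications is optimal, one per output coefficient. However, it gives weight zero to every antisymmetric path, including the cross product.

Xie et al. [4] restored these paths with up to nine Vector Signal Tensor Products (VSTP). Heyraud, Weller-Davies and Tilly [1] reduced the nine to one. Their integrand is a dot product of two vectors in $\mathbb R^3$, so a factor of three still separates it from the GTP. It is not clear whether this factor comes from their formula or from completeness itself.

In this paper we minimize the number of multiplications over all nonzero choices of path weights and all bilinear algorithms. Theorem 1 constructs a product that reaches the antisymmetric paths by multiplying a real signal with the nonnegative-frequency half of a signal of imaginary spin weight. Theorem 2 adds lower bounds that hold for every complete layer. Together they determine exactly when a complete layer can match the GTP to leading order. Theorem 3 finds the exact optimum among integral formulas of the kind used in [1, 4, 5, 6], for all band limits at least $2$.

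The table gives the number of real multiplications per output coefficient, for input band limits $K\le L$ and untruncated output, as $L\to\infty$.

| Layer | $K=o(L)$ | $K=L$ |
|---|---|---|
| GTP (incomplete) | $1$ | $1$ |
| VSTP of [1], evaluated pointwise | $3$ | $3$ |
| VSTP of [1], best algorithm | at least $3/2$ | at least $33/32$ |
| Best complete layer | **exactly $1$** | between $33/32$ and $5/2$ |

## 2 Background

Let $V_l$ be the space of real spherical harmonics of degree $l$, and put $\lambda_l=l(l+1)$. The space $P_L=V_0\oplus\dots\oplus V_L$ consists of the polynomials of degree at most $L$ on $\mathbb S^2$, and has dimension $(L+1)^2$. We identify features with their signals and write $[f]_l$ for the component of $f$ in $V_l$. Complexified spaces are denoted by the same letters. Throughout,
$$1\le K\le L,\qquad N=K+L+1 .$$

### 2.1 Complete Layers and Their Rank

A *path* is a triplet $(a,b,c)$ with $|a-b|\le c\le a+b$. It is *even* (symmetric) or *odd* (antisymmetric) according to the parity of $a+b+c$. A *layer* of type $(L_1,L_2,L_3)$ is an equivariant bilinear map $T:P_{L_1}\times P_{L_2}\to P_{L_3}$. Every layer is a sum of Clebsch-Gordan products,
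$$T(f,g)=\sum_{a,b,c} w^c_{ab}\,([f]_a\otimes[g]_b)^c .$$
A path is *active* if $w^c_{ab}\neq0$. The layer is *complete* if all paths within its band limits are active. A complete layer reproduces each Clebsch-Gordan product up to a nonzero constant, which is the property proved for the VSTP in [1, Theorem 2].

The *rank* of $T$ is the least $r$ such that
$$T(f,g)=\sum_{i=1}^r\alpha_i(f)\,\beta_i(g)\,\gamma_i \tag{1}$$
for linear forms $\alpha_i,\beta_i$ and vectors $\gamma_i$, which need not respect any symmetry. It counts multiplications between the two inputs, and does not count fixed linear transforms [16]. This is the relevant count for layers with many fully connected channels: the channel tensor is applied $r$ times, while the cost of the transforms is linear in the number of channels. Rescaling by nonzero factorized weights $w_aw'_bw''_c$ changes neither rank nor completeness.

We write $\mathcal R(L_1,L_2,L_3)$ for the least real rank of a complete real layer, and $\mathcal R_{\mathbb C}\le\mathcal R$ for its complex analogue. Our upper bounds use the usual interpolation principle.

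**Lemma 1.** *Let the values of a bilinear map $B$ span a finite-dimensional space $U$. Suppose that $U^*$ is spanned by forms $\xi$ for which $\xi\circ B$ is a product of a linear form in each input. Then $B$, followed by any linear map, has rank at most $\dim U$.*

*Proof.* Choose a basis of $U^*$ among these forms and expand $B$ in the dual basis. ∎

### 2.2 Gaunt and Vector Signal Tensor Products

Let $\{f,g\}=(\nabla f\times\nabla g)\cdot\hat r$ be the Poisson bracket. We use four known facts.

* **(F1)** The product $fg$ activates exactly the even paths [2, 3].
* **(F2)** The bracket $\{f,g\}$ activates exactly the odd paths [1, Theorem 1].
* **(F3)** For $f\in V_a$ and $g\in V_b$, expanding $\Delta(fg)$ gives $[\nabla f\cdot\nabla g]_c=\tfrac12(\lambda_a+\lambda_b-\lambda_c)[fg]_c$. The factor is an integer.
* **(F4)** Identify the complexified $V_l$ with binary forms of degree $2l$. The path $(a,b,a+b)$ is then the product of forms, so it is nonzero on nonzero inputs. The path $(a,a,2a-1)$ is the Jacobian, so it vanishes only on linearly dependent inputs [15, Chapter 5].

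By Lemma 1, the GTP $fg$ of type $(K,L,K+L)$ has rank $N^2$, the dimension of its output. The single VSTP of [1] is the complete layer
$$T_{\mathrm{VSTP}}(f,g)=fg+\{f,g\}.$$
Evaluating it at $N^2$ interpolation points shows that its rank is at most $3N^2$.

### 2.3 Other related works

Bochkarev et al. [5] obtained the bracket formula independently. Liang et al. [6] reach the odd paths with harmonics of integer spin weight, keeping both signs of the spin to obtain real features. Lin et al. [7] fit decompositions of the form (1) numerically with $r=7L^2$, and give up exact equivariance. We know of no earlier lower bound for all complete layers that exceeds the output dimension.

Several ingredients below are classical. The operators (2) are the angular momentum operators of a charge near a magnetic monopole [8]. Non-quantized charges are known to lead to infinite-dimensional representations [9]. Clebsch-Gordan coefficients are known to be values of Hahn polynomials [10]. Discarding negative frequencies is Gabor's analytic signal [11]. The link between minimal rank and commutativity goes back to Strassen [12] (see also [14]), and Lemma 5 is a quantitative form of it.

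## 3 Tensor Products with Imaginary Spin

Multiplying a scalar signal by a signal of spin weight $s$ produces odd couplings. For a nonzero integer $s$, these couplings are imaginary relative to the even ones, so the product is not a real layer. Taking $s$ imaginary makes all couplings real. There is no equivariant line bundle on the sphere with such a spin weight, but enough of the algebra survives to compute the product.

Put $u=x+iy$. Since $x-iy=(1-z^2)/u$ on the sphere, the ring $\mathbb C[u,u^{-1},z]$ contains all polynomial signals. For $s\in\mathbb C$, define operators on this ring by
$$J_0=u\partial_u,\qquad J_+=-u\partial_z,\qquad J_-^s=-2z\,\partial_u+\frac{1-z^2}{u}\,\partial_z+\frac{2s}{u}, \tag{2}$$
and set
$$\Phi^s_{lm}=(J_-^s)^{l-m}u^l\qquad(l\ge0,\ m\le l).$$
For $s=0$, the operators (2) are the usual angular momentum operators. Thus $\Phi^0_{lm}$ is a nonzero multiple of the complex harmonic $Y^l_m$ when $|m|\le l$, and it is zero when $m<-l$. For $m\ge0$, Rodrigues' formula shows that $\Phi^s_{lm}$ is a multiple of $u^mP^{(m-s,\,m+s)}_{l-m}(z)$, where the last factor is a Jacobi polynomial.

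Every real $g\in V_K\oplus\dots\oplus V_L$ has a unique expansion
$$g=\operatorname{Re}\sum_{l=K}^L\sum_{m=0}^l g_{lm}\Phi^0_{lm},\qquad g_{lm}\in\mathbb C,\quad g_{l0}\in\mathbb R .$$
We encode $g$ as $g^\sharp$, and decode with a complex-linear map $\pi$, where
$$g^\sharp=\sum_{l=K}^L\sum_{m=0}^l g_{lm}\Phi^s_{lm},\qquad \pi(\Phi^s_{lm})=\Phi^0_{lm}\quad(l\ge 0,\ m\le l).$$

**Theorem 1.** *Let $s$ be nonzero and purely imaginary. Then*
$$T_s(f,g)=\operatorname{Re}\,\pi(f\,g^\sharp) \tag{3}$$
*is a well-defined $\mathrm{SO}(3)$-equivariant bilinear map $P_K\times(V_K\oplus\dots\oplus V_L)\to P_{K+L}$. Every path $(a,b,c)$ with $a\le K\le b\le L$ is active. The real rank of $T_s$ is at most*
$$N^2+(2K+1)N-K(K+1).$$

*Proof.* See Section A.1 of the appendix.

For example, for $f\in V_1$, $g\in V_b$ and $s=-i$, the product is
$$T_s(f,g)=[fg]_{b+1}+\frac{\{f,g\}}{b(b+1)}+\Big(1+\frac1{b^2}\Big)[fg]_{b-1}.$$

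The encoding singles out an axis and is not equivariant, although the composite map (3) is. Each sample of $fg^\sharp$ costs two real multiplications, because $f$ is real. When $K\ll L$, only about half as many samples are needed as for the GTP, because $fg^\sharp$ has no azimuthal frequency below $-K$.

The saving also holds on ordinary product grids. The signal $fg^\sharp$ is determined by its values on $N$ non-polar latitudes and $N+K$ equally spaced longitudes. This gives $2N(N+K)$ real multiplications, against $N(2N-1)$ for the GTP on its corresponding grid. Encoding and decoding act separately on each frequency $m$, so the transforms take $O(N^3)$ operations, as they do for the GTP.

## 4 The Rank of Complete Layers

**Theorem 2.** *Let $1\le K\le L$ and $L\ge2$.*

*(a) With untruncated output,*
$$N^2+\tfrac18K^2\ \le\ \mathcal R(K,L,K+L)\ \le\ N^2+9KN,$$
$$N^2+\tfrac18K^2\ \le\ \mathcal R_{\mathbb C}(K,L,K+L)\ \le\ N^2+(2K+1)^2 .$$
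*In particular, $\mathcal R(K,L,K+L)/N^2\to1$ if and only if $K/L\to0$.*

*(b) With the output truncated at degree $L$,*
$$(L+1)^2+\tfrac1{16}KL\ \le\ \mathcal R(K,L,L)\ \le\ (L+1)^2+33KL .$$

*(c) In both settings, $T_{\mathrm{VSTP}}$ has rank at least $(L+1)^2+\tfrac12(L-1)^2$, even over $\mathbb C$.*

*Proof.* The lower bounds are proved in Section A.2. For the real upper bounds, use $T_s$ on the degrees $b\ge K$ of the second input, and use $T_{\mathrm{VSTP}}$ on $P_K\times P_{K-1}$. The latter has rank at most $3(2K)^2$. The sum is a complete layer of rank at most
$$N^2+(2K+1)N+11K^2. \tag{4}$$
Since $N>2K$, this is at most $N^2+9KN$. Truncating the output does not increase the rank. The upper bound in (b) then follows from $N^2\le(L+1)^2+2KN$ and $N\le3L$.

Over $\mathbb C$, spin weight one is enough. Put $Z(f,g)=f\,(\nabla g+i\,\hat r\times\nabla g)$, and define a layer $T$ by
$$\int_{\mathbb S^2} T(f,g)\,h\,\mathrm d\mu=\int_{\mathbb S^2} Z(f,g)\cdot\nabla h\,\mathrm d\mu=\int_{\mathbb S^2} f\,\big(\nabla g\cdot\nabla h+i\{g,h\}\big)\,\mathrm d\mu .$$
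The fields $Z(f,g)$ are sections of the equivariant line bundle defined by $\hat r\times Z=-iZ$. By Frobenius reciprocity, their span contains each $V_c$ at most once. Only degrees $c\le K+L$ occur, so Lemma 1 bounds the rank of $T$ by $N^2$.

All odd paths of $T$ are active by (F2). By (F3), an even path has $\tfrac12(\lambda_b+\lambda_c-\lambda_a)$ times its Gaunt weight. This factor is an integer, and it is positive when $b>K$. Adding $\tfrac12 f\sum_{b\le K}[g]_b$, which has rank $(2K+1)^2$, therefore makes the layer complete. ∎

The count (4) is below $3N^2$ as soon as $L\ge2K$. Part (c) shows that a change of path weights is necessary: for $K=o(L)$, no algorithm for the layer of [1] gets asymptotically below $3/2$ multiplications per output coefficient.

## 5 Optimal Integral Formulas

An *integral formula* is a family of real trilinear forms $t_p$ on $P_{L_1}\times P_{L_2}\times P_{L_3}$, indexed by $p\in\mathbb S^2$, such that $t_{Ap}(Af,Ag,Ah)=t_p(f,g,h)$ for all rotations $A$. It defines a layer through
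$$\int_{\mathbb S^2} T(f,g)\,h\,\mathrm d\mu=\int_{\mathbb S^2} t_p(f,g,h)\,\mathrm d\mu(p).$$
This covers the real layers built from pointwise products of scalar, vector, tensor or integer-spin signals and their derivatives, as well as sums of such layers.

One cubature point costs $\operatorname{rank}t_p$ multiplications. An antipodal pair of points with equal weights costs $\operatorname{rank}(t_p+t_{-p})$. Pointwise evaluation of the formula of [1] uses three and six, respectively.

Let $f_{\rm ev}$ and $f_{\rm odd}$ be the parts of $f$ of even and odd degree, and put
$$Df=\nabla f_{\rm ev}+\hat r\times\nabla f_{\rm odd}.$$

**Theorem 3.** *Let $L_1,L_2,L_3\ge2$. Every integral formula for a complete layer satisfies*
$$\operatorname{rank}(t_p+t_{-p})\ge5,\qquad\text{and hence}\qquad \operatorname{rank}t_p\ge3 .$$
*The bound of five is attained by $t_p(f,g,h)=T(f,g)(p)\,h(p)$, where*
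$$T(f,g)=\tfrac12fg+Df\cdot Dg+(Df\times Dg)\cdot\hat r . \tag{5}$$
*This layer also gives $\mathcal R(K,L,K+L)\le\tfrac52N(N+1)$ for all $K\le L$.*

*Proof.* The lower bound is proved in Section A.3. Identify each tangent plane with $\mathbb C$, so that $\hat r\times$ is multiplication by $i$. The last two terms of (5) are the real and imaginary parts of $\overline{Df}\,Dg$. For $f\in V_a$ and $g\in V_b$, this product is a power of $i$ times $\nabla f\cdot\nabla g+i\{f,g\}$. Hence
$$T(f,g)=\tfrac12fg\pm\nabla f\cdot\nabla g\pm\{f,g\},$$
with signs depending only on $a$ and $b$. Odd paths are active by (F2). By (F3), the weight of an even path is its Gaunt weight times an element of $\tfrac12+\mathbb Z$. So $T$ is complete.

As vectors in $\mathbb R^3$, we have $Df(-p)=-Df(p)$. The second term of (5) is therefore the same at $p$ and $-p$, and the third changes sign. One complex product, computed with three real multiplications, gives both terms at both points. The values $f(\pm p)g(\pm p)$ take two more.

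Finally, the even and odd parts of $P_{K+L}$ each have dimension at most $N(N+1)/2$. The values of $T(f,g)$ at that many generic antipodal pairs thus determine it. ∎

The formula of [1] is therefore optimal when points are processed one at a time. Pairing antipodal points lowers the optimum to $5/2$ per point, and no choice of higher integer spins lowers it further.

## 6 Conclusion

The factor of three between the single VSTP and the GTP can be lowered to $5/2$ in every regime, and this is optimal for integral formulas evaluated on antipodal pairs. For general bilinear algorithms, the factor can be removed to leading order exactly when one input band limit is small compared with the other. The order of the excess over the output dimension is determined for truncated real layers and for untruncated complex layers.

Two gaps remain. For untruncated real layers the excess lies between $\Omega(K^2)$ and $O(KL)$. For $K=L$ the leading constant lies between $33/32$ and $5/2$. All results concern exact multiplication counts. We have not studied the numerical conditioning, the normalization or the running time of (3) in a network.

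## A Appendix

### A.1 Proof of Theorem 1

We first construct a complex equivariant product for every $s\notin\mathbb Z$. We then show that its couplings do not vanish and are real when $s$ is imaginary, and finally count multiplications. Spaces are complexified unless stated otherwise. We write $(t)_k=t(t+1)\cdots(t+k-1)$.

Since $J_+(1/u)=0$ and $J_0(1/u)=-1/u$, the operators (2) satisfy the $\mathfrak{sl}_2$ relations for every $s$:
$$[J_0,J_+]=J_+,\qquad [J_0,J^s_-]=-J^s_-,\qquad [J_+,J^s_-]=2J_0 .$$
The function $u^l$ is a highest weight vector of weight $l$. Therefore
$$J_+\Phi^s_{l,l-k}=k(2l-k+1)\,\Phi^s_{l,l-k+1}\qquad(k\ge1). \tag{6}$$
A direct computation gives
$$J^s_-\big(u^mp(z)\big)=u^{m-1}\big((1-z^2)p'+2(s-mz)p\big).$$
Hence $\Phi^s_{lm}$ is $u^m$ times a polynomial in $z$ of degree at most $l-m$. The same identity gives its value, as a Laurent polynomial, at $u=z=1$:
$$\Phi^s_{l,l-k}\big|_{u=z=1}=2^k(s-l)_k . \tag{7}$$

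Let $s\notin\mathbb Z$. By (7), no $\Phi^s_{lm}$ is zero. These functions are joint eigenvectors of $J_0$ and the Casimir operator, with distinct pairs of eigenvalues $(m,\lambda_l)$. They are thus linearly independent.

Let $\mathcal V_l$ be the span of the $\Phi^s_{lm}$ with $m\le l$. The map $\pi$ is well defined on $\bigoplus_{l\ge0}\mathcal V_l$. It intertwines the $s$-action with the usual action, because the coefficients in (6) do not depend on $s$.

**Lemma 2.** *Let $a\le b$. Then $V_a\cdot\mathcal V_b\subset\bigoplus_{c=b-a}^{b+a}\mathcal V_c$. Moreover, there is an equivariant complex bilinear map $B_s$ on $V_a\times V_b$ such that*
$$\pi(fG)=B_s(f,\pi G)\qquad(f\in V_a,\ G\in\mathcal V_b).$$

*Proof.* Give $V_a$ the usual action and $\mathcal V_b$ the $s$-action. For $0\le d\le2a$, put $c=a+b-d\ge0$ and
$$v_d=\sum_{j=0}^d(-1)^j\binom dj(2a-j)!\,(2b-d+j)!\ \Phi^0_{a,a-j}\otimes\Phi^s_{b,b-d+j}.$$
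By (6), $J_+v_d=0$. So $v_d$ is a highest weight vector of weight $c$.

The lowering operator $J_-$ is injective on $V_a\otimes\mathcal V_b$, as one sees from the term with the smallest index $m$ in the second factor. The vectors $J_-^kv_d$ are therefore nonzero. They have distinct pairs of weight and Casimir eigenvalue, so they are independent. Exactly $\min(\nu,2a)+1$ of them have weight $a+b-\nu$, and this is the dimension of that weight space. Hence they form a basis of $V_a\otimes\mathcal V_b$.

The operators $J_0$ and $J_+$ are derivations, and $J^s_-(fG)=(J^0_-f)G+fJ^s_-G$. So multiplication $f\otimes G\mapsto fG$ intertwines the actions. The elements of $\mathbb C[u,u^{-1},z]$ of weight $c$ killed by $J_+$ are the multiples of $u^c$. Multiplication thus acts by
$$v_d\mapsto\omega^c_{ab}(s)\,u^c,\qquad J_-^kv_d\mapsto\omega^c_{ab}(s)\,\Phi^s_{c,c-k}, \tag{8}$$
for some scalars $\omega^c_{ab}(s)$. This proves the inclusion.

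Since $d\le 2b$, the vector $(1\otimes\pi)v_d$ is nonzero. It is the highest weight vector of the summand $V_c$ of $V_a\otimes V_b$. Let $B_s$ be the equivariant map sending it to $\omega^c_{ab}(s)u^c$, for every $d$. The two sides of the claimed identity then agree on the basis $J_-^kv_d$. ∎

**Lemma 3.** *If $s\notin\mathbb R$, then $\omega^c_{ab}(s)\ne0$ for every path with $a\le b$.*

*Proof.* Evaluating (8) at $u=z=1$ and using (7) gives
$$\omega^c_{ab}(s)=2^d\sum_{j=0}^d(-1)^j\binom dj(2a-j)!\,(2b-d+j)!\,(-a)_j\,(s-b)_{d-j}. \tag{9}$$
Only terms with $j\le a$ contribute. Put $k=a-j$, $\delta=b-c=d-a$ and $n=b+c$. Note that $|\delta|\le a\le n$. We have
$$(-1)^j(-a)_j=\frac{a!}{k!},\qquad (s-b)_{k+\delta}=\frac{\Gamma(s-c)}{\Gamma(s-b)}\,(-1)^k\,k!\binom{c-s}{k}.$$
Substituting these in (9) gives
$$\omega^c_{ab}(s)=2^d\,d!\,n!\,\frac{\Gamma(s-c)}{\Gamma(s-b)}\,Q(c-s),\qquad
Q(X)=\sum_{k=\max(0,-\delta)}^a(-1)^k\binom ak\frac{(a+k)!}{(k+\delta)!}\,\frac{\binom Xk}{\binom nk}. \tag{10}$$
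The ratio of Gamma functions is finite and nonzero. It suffices to show that $Q$, a polynomial of degree $a$, has $a$ distinct real zeros.

The binomial identity $\sum_j\binom jk\binom njt^j(1-t)^{n-j}=\binom nkt^k$ gives
$$q(t):=\sum_{j=0}^nQ(j)\binom nj t^j(1-t)^{n-j}=t^{-\delta}\,\frac{\mathrm d^{a-\delta}}{\mathrm dt^{a-\delta}}\big[t^a(1-t)^a\big].$$
The nonzero polynomial $q$ is divisible by $(1-t)^{\delta}$ if $\delta\ge0$, and by $t^{|\delta|}$ if $\delta\le0$. Accordingly, the last or the first $|\delta|$ terms of the sequence $Q(0),\dots,Q(n)$ vanish.

By Rolle's theorem, $q$ also has at least $a-|\delta|$ distinct zeros in $(0,1)$. Descartes' rule of signs, in the variable $t/(1-t)$, shows that the sequence has at least $a-|\delta|$ sign changes. Each sign change gives a zero of $Q$ strictly between the positions of two successive nonzero terms. These zeros are distinct from each other and from the $|\delta|$ zeros already found, so there are $a$ in total. ∎

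**Lemma 4.** *If $s\neq0$ is purely imaginary, then $B_s$ maps real inputs to real outputs.*

*Proof.* For $a=0$ we have $B_s(1,g)=g$. Let $a=1\le b$. The evaluation used for (9) shows that the ordinary product sends $(1\otimes\pi)v_d$ to $\omega^c_{1b}(0)u^c$, where $\omega^c_{1b}$ is the polynomial (9). By (10),
$$\omega^{b+1}_{1b}(s)=\omega^{b+1}_{1b}(0),\qquad \omega^{b-1}_{1b}(s)=\Big(1-\frac{s^2}{b^2}\Big)\,\omega^{b-1}_{1b}(0).$$

For $c=b$, the vector $v_1$ is a multiple of $u\otimes2(s-bz)u^{b-1}+2b\,z\otimes u^b$. Multiplication sends this vector to $2s\,u^b$. Its image under $1\otimes\pi$ is obtained by setting $s=0$. Since $\{z,u\}=-iu$, the Poisson bracket sends that image to $-2i\lambda_bu^b$. Altogether,
$$B_s(f,g)=[fg]_{b+1}+\frac{is}{\lambda_b}\{f,g\}+\Big(1-\frac{s^2}{b^2}\Big)[fg]_{b-1}\qquad(f\in V_1,\ g\in V_b).$$
All three coefficients are real.

In general, a real $f\in V_a$ is a real combination of products $f_1\cdots f_a$ of real linear functions. Let $G\in\mathcal V_b$ with $b\ge a$. By Lemma 2, multiplying $G$ by fewer than $a$ linear functions gives an element of $\bigoplus_{l\ge1}\mathcal V_l$. We may therefore apply the case $a=1$ repeatedly:
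$$\pi(f_1\cdots f_aG)=B_s\big(f_1,B_s(f_2,\dots,B_s(f_a,\pi G)\dots)\big).$$
The right side is real whenever $\pi G$ is real. ∎

We can now prove the theorem. Let $f$ and $g$ be real, and extend $B_s$ bilinearly over the degrees $a\le K\le b$. We have $\operatorname{Re}\pi(g^\sharp)=g$, so Lemmas 2 and 4 give
$$\operatorname{Re}\pi(fg^\sharp)=\operatorname{Re}B_s(f,\pi g^\sharp)=B_s(f,g).$$
Thus $T_s=B_s$ is well defined and equivariant. Its paths are active by Lemma 3.

The function $g^\sharp$ is a polynomial in $u$ and $z$ of total degree at most $L$. So $fg^\sharp$ is a complex polynomial on the sphere of degree less than $N$, with azimuthal frequencies $m\ge-K$. Such polynomials form a space of real dimension
$$2\sum_{m=-K}^{N-1}(N-|m|)=N^2+(2K+1)N-K(K+1).$$
The real and imaginary parts of point evaluations span its real dual. On $fg^\sharp$ they take the values $f(p)\operatorname{Re}g^\sharp(p)$ and $f(p)\operatorname{Im}g^\sharp(p)$. Lemma 1, applied to the real span of the products $fg^\sharp$, gives the rank bound. ∎

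### A.2 Lower Bounds in Theorem 2

We work over $\mathbb C$, which only strengthens the bounds. For part (a), we show that a layer of nearly minimal rank is commutative on a large subspace, and that completeness forbids this.

Let $T$ be complete of type $(K,L,K+L)$. Its values span $P_{K+L}$, so its rank is $N^2+e$ with $e\ge0$. The paths $(0,l,l)$ and $(l,0,l)$ are active. After rescaling the output degrees, and then the degrees of the first input, we may assume that
$$T(1,g)=g\quad(g\in P_L),\qquad T(f,1)=f\quad(f\in P_K).$$
Put $M=\min(K,\lfloor L/2\rfloor)$.

**Lemma 5.** *There is a subspace $S\subset P_M$ of codimension at most $e$ such that $T(f,g)=T(g,f)$ for all $f,g\in S$.*

*Proof.* Take a decomposition (1) with $r=N^2+e$. The space of relations
$$\mathcal K=\Big\{\kappa\in\mathbb C^r:\ \sum_i\kappa_i\gamma_i=0\Big\}$$
has dimension $e$. Let $I$ be the set of indices with $\alpha_i(1)=\beta_i(1)=0$. Restrict the vectors of $\mathcal K$ to the coordinates in $I$, and let $\mathcal K_0$ and $\mathcal K_1$ be the kernel and the image of this restriction. Their dimensions add up to $e$.

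For $g\in P_M$, the identity $T(g,1)=T(1,g)$ shows that
$$\phi_0(g)=\big(\alpha_i(g)\beta_i(1)-\alpha_i(1)\beta_i(g)\big)_{1\le i\le r}$$
lies in $\mathcal K$. It vanishes on $I$, so it lies in $\mathcal K_0$.

Choose $f_0\in P_M$ such that $\alpha_i(f_0)\neq0$ for every $\alpha_i$ that is not identically zero on $P_M$. For $g\in P_M$, the element $h=T(f_0,g)$ lies in $P_{2M}\subset P_L$. So $T(f_0,g)=T(1,h)$, which means that $(\alpha_i(f_0)\beta_i(g)-\alpha_i(1)\beta_i(h))_i\in\mathcal K$. Restricting to $I$ gives
$$\phi_1(g)=\big(\alpha_i(f_0)\beta_i(g)\big)_{i\in I}\in\mathcal K_1 .$$

The subspace $S=\ker\phi_0\cap\ker\phi_1$ has codimension at most $e$. Let $f,g\in S$.

* If $i\notin I$, the pairs $(\alpha_i(f),\beta_i(f))$ and $(\alpha_i(g),\beta_i(g))$ are both multiples of the nonzero pair $(\alpha_i(1),\beta_i(1))$.
* If $i\in I$, then either $\alpha_i$ vanishes on $P_M$ or $\beta_i$ vanishes on $S$.

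In both cases $\alpha_i(f)\beta_i(g)=\alpha_i(g)\beta_i(f)$. Summing against the $\gamma_i$ proves the lemma. ∎

**Part (a).** Let $W=V_M\oplus V_{M-2}\oplus\cdots$, and let $a\ge1$ be one of its degrees. For $f,g\in S\cap W\cap P_a$, only the input degrees $(a,a)$ can reach the output degree $2a-1$. This path is antisymmetric, so
$$0=[T(f,g)-T(g,f)]_{2a-1}=2\,w^{2a-1}_{aa}\,([f]_a\otimes[g]_a)^{2a-1}.$$
By completeness and (F4), $[f]_a$ and $[g]_a$ are linearly dependent. The projection of $S\cap W\cap P_a$ to $V_a$ therefore has dimension at most one, while $\dim V_a=2a+1$. Summing over the degrees of $W$ gives
$$e\ \ge\ \dim W-\dim(S\cap W)\ \ge\sum_{a=M,M-2,\dots}2a\ \ge\ \tfrac12M(M+2).$$
If $M=K$, this exceeds $K^2/8$. Otherwise $M\ge(L-1)/2$, and for $L\ge2$ we get $e\ge(L-1)(L+3)/8\ge L^2/8\ge K^2/8$. ∎

For the other two parts we use two published results on complex $n\times n$ matrices $X$ and $Y$.

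* **Ja'Ja' [13].** If $X$ is nilpotent with $q$ Jordan blocks of size at least $2$, then the tensor with slices $\mathrm{Id},X$ has rank $n+q$.
* **Strassen [12].** The tensor with slices $\mathrm{Id},X,Y$ has rank at least $n+\tfrac12\operatorname{rank}(XY-YX)$.

**Part (b).** Let $T$ be complete of type $(K,L,L)$, rescaled so that $T(1,\cdot)=\mathrm{Id}$. Put $k=\lceil K/2\rceil$ and $X=T(u^k,\cdot)$. The operator $X$ raises the azimuthal frequency by $k$, and frequencies lie in $[-L,L]$. So $X$ is nilpotent, and each Jordan block contributes at most $2L/k$ to its rank.

If $g$ has top degree $b\le L-k$, then $[Xg]_{b+k}\neq0$ by completeness and (F4). Hence $\operatorname{rank}X\ge(L-k+1)^2\ge L^2/4$. The number of Jordan blocks of size at least $2$ is therefore at least $kL/8\ge KL/16$. Ja'Ja's theorem with $n=(L+1)^2$ gives the bound. ∎

**Part (c).** Restrict the first input of $T_{\mathrm{VSTP}}$ to the span of $1,x,y$, and truncate the output at degree $L$. This gives slices $\mathrm{Id},X,Y$ on $P_L$. For $g\in P_{L-2}$, the truncation does not affect $XYg$ or $YXg$. The Leibniz and Jacobi identities, with $\{x,y\}=z$, give
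$$(XY-YX)g=2zg+\{z,g\}.$$
The operator $\{z,\cdot\}$ preserves each $V_l$, while multiplication by $z$ raises the top degree. So the commutator is injective on $P_{L-2}$ and has rank at least $(L-1)^2$. Strassen's theorem gives the bound. ∎

### A.3 Lower Bound in Theorem 3

By equivariance we may take $p$ to be the north pole. Put $t=t_p+t_{-p}$. If $t$ vanishes on $V_a\times V_b\times V_c$, then so do all its rotations, and the path $(a,b,c)$ is inactive.

The form $t$ is invariant under the group $H\cong\mathrm O(2)$ of rotations preserving $\{p,-p\}$. The real irreducible representations of $H$ are the characters $\mathbf 1$ and $\mathrm{sgn}$, and the planes $\rho_m$ for $m\ge1$. They satisfy
$$V_0=\mathbf 1,\qquad V_1=\mathrm{sgn}\oplus\rho_1,\qquad V_2=\mathbf 1\oplus\rho_1\oplus\rho_2,$$
$$\mathrm{sgn}\otimes\rho_m=\rho_m,\qquad \rho_1\otimes\rho_1=\mathbf 1\oplus\mathrm{sgn}\oplus\rho_2 .$$

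Suppose that the layer is complete and that $\operatorname{rank}t\le4$. Let $E_j$ be the quotient of $P_{L_j}$ by the vectors that annihilate $t$ in slot $j$. Each $E_j$ is a representation of $H$ of dimension at most $4$. On $E_1\times E_2\times E_3$ we can write
$$t=\sum_{i=1}^4\alpha_i\otimes\beta_i\otimes\gamma_i,$$
where the $\alpha_i$, the $\beta_i$ and the $\gamma_i$ span the respective dual spaces.

The path $(0,0,0)$ forces $\mathbf 1\subset E_j$ for all $j$. The path $(1,1,1)$ forces $t$ to be nonzero on a triple of type $(\rho_1,\rho_1,\mathrm{sgn})$, in some order. The hypotheses are symmetric in the three slots, so we may assume this order. Then $E_1$ and $E_2$ each contain $\mathbf 1$ and exactly one copy of $\rho_1$, and $E_3$ contains $\mathbf 1\oplus\mathrm{sgn}$.

For $h\in E_3$, write the restriction of $t(\cdot,\cdot,h)$ to $\rho_1\times\rho_1$ as
$$C(h)=\begin{pmatrix}\xi+\zeta_1&\zeta_2+\eta\\ \zeta_2-\eta&\xi-\zeta_1\end{pmatrix},\qquad \det C(h)=\xi^2+\eta^2-\zeta_1^2-\zeta_2^2 .$$
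Here $\xi$, $\eta$ and $\zeta=(\zeta_1,\zeta_2)$ are equivariant linear maps from $E_3$ to $\mathbf 1$, $\mathrm{sgn}$ and $\rho_2$, and $\eta\neq0$. Since the targets are inequivalent irreducibles, the coordinates of the nonzero maps among these are linearly independent.

**Case 1: $E_3$ contains $\rho_1$.** Then $E_3=\mathbf 1\oplus\mathrm{sgn}\oplus\rho_1$. So $\zeta=0$, and the $\gamma_i$ form a basis of $E_3^*$. On each vector $h$ of the dual basis, $C(h)$ has rank at most one, which forces $\xi(h)^2+\eta(h)^2=0$. Hence $\eta=0$, a contradiction.

**Case 2: $E_3$ does not contain $\rho_1$.** The image of $V_1$ in $E_3$ is then a copy of $\mathrm{sgn}$. So the paths $(0,1,1)$ and $(1,0,1)$ force $\mathrm{sgn}\subset E_2$ and $\mathrm{sgn}\subset E_1$. Therefore
$$E_1\cong E_2\cong(\mathbf 1\oplus\mathrm{sgn})\oplus\rho_1 .$$
The $\alpha_i$ and the $\beta_i$ are bases. No $\gamma_i$ is zero, since otherwise $t$ would have rank less than $\dim E_1$. The determinant of the $4\times4$ matrix $t(\cdot,\cdot,h)$ is thus a nonzero multiple of $\prod_i\gamma_i(h)$.

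This matrix is block diagonal for the splitting above, because a character can couple to $\rho_1$ only through a copy of $\rho_1$ in $E_3$. Hence $\det C(h)$ divides $\prod_i\gamma_i(h)$, and it is a product of two real linear forms. Such a quadratic form has at most one positive and one negative square. As $\eta\ne0$, it follows that $\xi=0$ and $\zeta=0$.

Now consider the path $(1,2,2)$. The images of its three spaces involve only the types $\{\mathrm{sgn},\rho_1\}$, $\{\mathbf 1,\rho_1\}$ and $\{\mathbf 1,\rho_2\}$, respectively. The only invariant couplings among these types are $(\rho_1,\rho_1,\mathbf 1)$ and $(\rho_1,\rho_1,\rho_2)$. They are given by $\xi$ and $\zeta$, which vanish. The path is inactive, a contradiction.

Hence $\operatorname{rank}(t_p+t_{-p})\ge5$. Since $t_p$ and $t_{-p}$ have the same rank, $\operatorname{rank}t_p\ge3$. ∎
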